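\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}

\begin{document}

\title{A Sharp Threshold for Strategic Equivalence to Force Approximate Nash Equilibrium in Lipschitz Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babichenko (2014) showed that an individually rational solution that is invariant under strategic equivalence contains only equilibria. We ask how far the invariance can be weakened, and require it only for payoff terms that depend on at most $k$ opponents. Consider mixed-strategy solutions of $n$-player games in which player $j$ has $m_j\geq 2$ actions, and let $\kappa=\sum_j(1-1/m_j)$. For Lipschitz games, where one opponent changes a payoff by at most $1/n$, we prove the following:
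\begin{itemize}
\item The axioms force vanishing regret as $n\to\infty$ if and only if $k\geq \kappa-o(n)$.
\item For $k<\kappa$, the largest regret that the axioms allow is $\frac{(\kappa-k)^2}{n(n-k)}$, up to a factor of $O(\log\frac{2n}{\kappa-k})$ and an additive $o(1)$.
\end{itemize}
Both statements hold uniformly over all finite action sets. The upper bound rests on a comparison of $k$-wise independence with full independence, for arbitrary alphabets and arbitrary marginals.
\end{abstract}

\section{Introduction}

Two games are \emph{strategically equivalent} if they differ by payments that the recipient's own action does not affect. Babichenko \cite{bab} showed that invariance under such payments, together with a very weak form of individual rationality, rules out every non-equilibrium behavior. The payments in his axiom may be conditioned on the exact actions of \emph{all} the opponents. With many players this is a strong requirement. One may accept that behavior ignores a bonus triggered by the actions of a small group, and hesitate when the trigger is an arbitrary function of the whole population.

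This note determines how large the groups have to be. We use two axioms:

\begin{itemize}
\item Strategic equivalence of order $k$ (SE$_k$): the solution does not change when a player receives a payment that is determined by the actions of at most $k$ of his opponents. With $n$ players, (SE$_{n-1}$) is the axiom of \cite{bab}.
\item Pure individual rationality (PIR): no player gets less than he can secure with a pure action.
\end{itemize}

Let $m_j\geq 2$ be the number of actions of player $j$, and let $\kappa=\sum_j(1-1/m_j)$. Our results are as follows.

\begin{enumerate}
\item There is a largest solution that satisfies (SE$_k$) and (PIR), and it has a simple description (Proposition \ref{pro:max}). For pure strategies, order $1$ already forces equilibrium. For mixed strategies in arbitrary games, order $n-2$ does not force even approximate equilibrium (Corollary \ref{cor:gen}). We therefore turn to Lipschitz games \cite{as}, in which one opponent changes a payoff by at most $1/n$.

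\item Let $k<\kappa$. Some Lipschitz game has a mixed profile that the axioms allow, in which every player has regret at least of order
\[
\frac{(\kappa-k)^2}{n(n-k)}\Big/\log\frac{2n}{\kappa-k},
\]
up to an additive $1/n$ (Proposition \ref{pro:low}).

\item Conversely, every mixed profile that the axioms allow in a Lipschitz game has regret $O\big(\frac{(\kappa-k)_+^2}{n(n-k)}\big)+o(1)$, uniformly over the action sets. The same holds for public lotteries over a bounded number of mixed profiles (Proposition \ref{pro:up}).

\item Hence, for mixed strategies in large Lipschitz games, the axioms force approximate Nash equilibrium exactly when $k\geq\kappa-o(n)$ (Corollary \ref{cor:thr}). The payments must be allowed to depend on one half of the players when everyone has two actions, on two thirds when everyone has three, and so on.
\end{enumerate}
We do not close the logarithmic gap between (2) and (3). The $o(1)$ term is not explicit, and (3) is not claimed for general correlated strategies.

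Other axiomatic treatments of equilibrium vary the set of players \cite{nprv}, vary the action sets \cite{cre}, or combine cloning of actions with mixtures of games \cite{bb,br}. Full strategic equivalence is used as an axiom in \cite{sstw}. We are not aware of earlier work that restricts its order. The techniques closest to ours come from the study of $k$-wise independence. Proposition \ref{pro:max} uses the standard duality between equal marginals and one-sided polynomial approximation \cite{baz,bgp}. The lower bound uses the small sample spaces of Koller and Megiddo \cite{km}. For two actions, Ivanisvili, Vershynin and Xie \cite{ivx} use a related dimension count to show that functions of bounded sensitivity need not be approximable in degree $0.499n$. The main work is in the upper bound. Its antecedents concern \emph{uniform} marginals: the spectral bound of Friedman \cite{fr} and its extension to larger alphabets by Bierbrauer \cite{bie}, the covering argument of Navon and Samorodnitsky \cite{ns}, which gives quadratic behavior below $n/2$ for unbiased bits, and the entropy bounds of Bhangale and Potukuchi \cite{bp}. From these papers we take the plan of perturbing a distribution in a few coordinates and then playing its nonnegativity against its high degree. A solution, however, may prescribe any mixed strategies $x_j$. The direct spectral argument then needs $k$ to be about $\sum_j(1-\min_{a_j}x_j(a_j))$, which can be close to $n$ even with two actions. We avoid this loss by measuring all distributions against a P\'olya urn.

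\section{Preliminaries}

We mostly follow the notation of \cite{bab}. There are $n\geq 3$ players. Player $j$ has a finite action set $A_j$ of size $m_j\geq2$, and $A=\times_j A_j$. A game is a profile $u=(u_i)_{i\in[n]}$ of functions $u_i:A\to\mathbb{R}$. For a function $f$ and a distribution $x$ we write $f(x)$ for the expectation. The marginal of $x\in\Delta(A)$ on $A_{-i}$ is $x_{-i}$. Logarithms are natural.

A \emph{solution} $S$ assigns a set $S(u)$ of behaviors to every game on $A$. Depending on the type of the solution, a behavior is an action profile (pure), a product distribution on $A$ (mixed), or any distribution on $A$ (correlated). The \emph{regret} of player $i$ at $x$ is $\max_{b_i}u_i(b_i,x_{-i})-u_i(x)$. The regret of $x$ is the largest regret of a player.

On a product set, let $V_k$ be the linear span of the functions that depend on at most $k$ coordinates. We write $x\sim_k y$ if the distributions $x$ and $y$ have the same marginal on every set of at most $k$ coordinates. Equivalently, $f(x)=f(y)$ for all $f\in V_k$.

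For $T\subseteq[n]\setminus\{i\}$, let $z(c,i,b_T)$ be the game that pays $c$ to player $i$ when the players in $T$ play $b_T$, and in which all other payoffs are $0$. Fix $1\leq k\leq n-1$.

\begin{axiom}
\textbf{Strategic Equivalence of Order $k$ (SE$_k$)}: $S(u+z(c,i,b_T))=S(u)$ for all $u,c,i$ and $b_T$ with $|T|\leq k$.
\end{axiom}

Applying the axiom repeatedly, we may add to $u_i$ any function of $a_{-i}$ that lies in $V_k$.

\begin{axiom}
\textbf{Pure Individual Rationality (PIR)}: $u_i(x)\geq\max_{b_i}\min_{a_{-i}}u_i(b_i,a_{-i})$ for all $u$, all $i$ and all $x\in S(u)$.\footnote{The inequality is printed as strict in \cite{bab}. The discussion there describes the weak inequality, which is all that the proofs need.}
\end{axiom}

We will use two standard estimates. The first comes from the method of types \cite[Section 11.1]{ct}: if $N_1+\dots+N_q=N$ are nonnegative integers, then
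\begin{equation}\label{eq:types}
\binom{N}{N_1,\dots,N_q}\prod_{\alpha}\Big(\frac{N_\alpha}{N}\Big)^{N_\alpha}\geq (N+1)^{-q}.
\end{equation}
The second is McDiarmid's inequality \cite{mcd}: if a function of at most $n$ independent variables changes by at most $1/n$ when one variable changes, then it deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2n}$.

\section{Arbitrary Games}

For each type of behavior, let $S_k(u)$ be the set of behaviors $x$ such that
\begin{equation}\label{eq:Sk}
u_i(x)\geq \min_{y\in\Delta(A_{-i}):\ y\sim_k x_{-i}}u_i(b_i,y)\quad\text{ for all } i\in[n] \text{ and } b_i\in A_i.
\end{equation}
Here a player knows his current payoff and the joint behavior of every $k$ opponents. He deviates only if this information makes the gain certain.

\begin{proposition}\label{pro:max}
The solution $S_k$ satisfies \textbf{(SE$_k$)} and \textbf{(PIR)}. Every solution $S$ of the same type that satisfies both axioms has $S(u)\subseteq S_k(u)$ for all $u$.
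\end{proposition}

The mixed-strategy solution $S_k$ contains all Nash equilibria. So it is never empty, and it satisfies the simultaneous maximizer axiom of \cite{bab}. Adding these requirements does not affect our lower bounds.

\begin{corollary}\label{cor:gen}
A pure-strategy solution that satisfies \textbf{(SE$_1$)} and \textbf{(PIR)} contains only pure Nash equilibria. A mixed-strategy solution that satisfies \textbf{(SE$_{n-2}$)} and \textbf{(PIR)} may contain a profile of regret $1/2$ in a game with payoffs in $[0,1]$.
\end{corollary}

\begin{proof}[Proof of Proposition \ref{pro:max}]
Adding a function $f\in V_k$ of $a_{-i}$ to $u_i$ adds $f(x_{-i})$ to both sides of \eqref{eq:Sk}, which gives \textbf{(SE$_k$)}. The right side of \eqref{eq:Sk} is at least $\min_{a_{-i}}u_i(b_i,a_{-i})$, which gives \textbf{(PIR)}.

Now let $S$ satisfy the axioms, let $x\in S(u)$, and fix $i$ and $b_i$. By linear programming duality,
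\[
\min_{y\sim_k x_{-i}}u_i(b_i,y)=\max\{f(x_{-i}): f\in V_k,\ f\leq u_i(b_i,\cdot)\}.
\]
Subtract an optimal $f$ from $u_i$. In the new game $x$ is still a solution and $b_i$ secures $0$. Hence $u_i(x)-f(x_{-i})\geq0$, which is \eqref{eq:Sk}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
A point mass is determined by its one-coordinate marginals, which proves the first claim. For the second, label two actions of each player $0$ and $1$. Pay player $1$ one unit if he plays $1$ and an odd number of his opponents play $1$, and let all other payoffs be $0$. Let player $1$ play $0$, and let the others mix equally between $0$ and $1$. The regret is $1/2$. The uniform distribution on the even vectors in $\{0,1\}^{n-1}$ shows that \eqref{eq:Sk} holds with $k=n-2$.
\end{proof}

\section{Lipschitz Games}

In the last example every opponent is pivotal. We now exclude this. Call a function of the actions \emph{Lipschitz} if it changes by at most $1/n$ when one action changes. Call a game \emph{Lipschitz} if all the functions $u_i(b_i,\cdot)$ are. The axioms are still imposed on all games, but regret is measured only in Lipschitz games.

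Let $R(A,k)$ be the supremum of the regret of $x$ in $u$, over all mixed-strategy solutions $S$ that satisfy \textbf{(SE$_k$)} and \textbf{(PIR)}, all Lipschitz games $u$, and all $x\in S(u)$. We write
\[
\kappa=\sum_{j\in[n]}\Big(1-\frac1{m_j}\Big),\qquad \delta=\frac{\kappa-k}{n},\qquad \sigma=\frac{n-k}{n},\qquad \delta_+=\max\{\delta,0\}.
\]
Note that $\delta_+<\sigma\leq1$.

\subsection{Containment of Non-Equilibrium Behaviors}

Below $\kappa$, the axioms allow all the players to use dominated actions at once.

\begin{proposition}\label{pro:low}
Let $k<\kappa$, and let $r=\big\lfloor\frac{\delta^2n}{400\,\sigma\log(2/\delta)}\big\rfloor$. There are a Lipschitz game $u$ and a mixed profile $x\in S_k(u)$ such that every player has an action that always pays $r/(2n)$ more than each of his other actions, and plays it with probability at most $1/2$. In particular,
\[
R(A,k)\geq\frac{\delta^2}{1600\,\sigma\log(2/\delta)}-\frac1n .
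\]
\end{proposition}

\begin{proof}
If $r=0$, take the zero game and the uniform profile. Assume $r\geq1$. Let $M=\lceil2/\delta\rceil\leq 3/\delta$. Choose $A'_j\subseteq A_j$ of size $m'_j=\min\{m_j,M\}$, let $x$ be uniform on $A'=\times_jA'_j$, and fix $a^*\in A'$.

On $A'$, the dimension of $V_k$ is $\sum_{|T|\leq k}\prod_{j\in T}(m'_j-1)$. This is the number of profiles in $A'$ that agree with $a^*$ in at least $\sigma n$ coordinates. Under $x$, the number of agreements is a sum of independent indicators with mean
\[
\sum_j\frac1{m'_j}\leq n-\kappa+\frac nM\leq\Big(\sigma-\frac\delta2\Big)n .
\]
By the Chernoff bound, $\dim V_k\leq|A'|e^{-\delta^2n/(8\sigma)}$. Let $y$ be a vertex of the polytope $\{y\in\Delta(A'):y\sim_kx\}$. Its support $C$ has at most $\dim V_k$ points.

Put $L=\log(2/\delta)\geq\log2$ and $r^*=\delta^2n/(400\sigma L)$. Then $enM/r^*\leq1200eL/\delta^3\leq e^{13L}$. So a Hamming ball of radius $r$ in $A'$ has at most
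\[
(enM/r)^r\leq(enM/r^*)^{r^*}\leq e^{\delta^2n/(16\sigma)}
\]
points. The profiles within distance $r$ of $C$ therefore have $x$-probability at most $e^{-\delta^2n/(16\sigma)}$. This is at most $1/2$, because $r^*\geq1$.

Let $C_{-i}$ be the projection of $C$ to $A_{-i}$, and define
\[
u_i(a)=\frac1n\operatorname{dist}(a_{-i},C_{-i})+\frac r{2n}\mathbf{1}\{a_i=a_i^*\},
\]
where $\operatorname{dist}$ is Hamming distance. This game is Lipschitz. Since $\operatorname{dist}(a_{-i},C_{-i})\geq\operatorname{dist}(a,C)-1$, we have $u_i(x)\geq r/(2n)$. The distance term vanishes under $y_{-i}$, so $u_i(b_i,y_{-i})\leq r/(2n)$ for every $b_i$. Thus $x\in S_k(u)$. Finally, $x_i(a_i^*)\leq1/2$, so every player has regret at least $r/(4n)$.
\end{proof}

\subsection{Restriction to Approximate Equilibrium Behaviors}

Our main result is that, up to the logarithm and lower order terms, no other game or profile does worse.

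\begin{proposition}\label{pro:up}
For every $\varepsilon>0$ and every positive integer $t$ there is $n(\varepsilon,t)$ such that the following holds for all $n\geq n(\varepsilon,t)$, all $A$ and all $k$. Let $S$ be a solution of any type that satisfies \textbf{(SE$_k$)} and \textbf{(PIR)}, let $u$ be a Lipschitz game, and let $x\in S(u)$ be a convex combination of at most $t$ product distributions. Then the regret of $x$ is at most $10^6\delta_+^2/\sigma+\varepsilon$.
\end{proposition}

Mixed strategies are the case $t=1$. Since $\delta_+^2\leq\delta_+^2/\sigma\leq\delta_+$, Propositions \ref{pro:low} and \ref{pro:up} together locate the threshold exactly.

\begin{corollary}\label{cor:thr}
Along any sequence of finite action sets and orders with $n\to\infty$, we have $R(A,k)\to0$ if and only if $k\geq\kappa-o(n)$.
\end{corollary}

Proposition \ref{pro:up} follows from a statement about distributions, which we prove in Section \ref{sec:ind}.

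\begin{proposition}\label{pro:W}
For every $\varepsilon>0$ and every positive integer $t$ there is $n(\varepsilon,t)$ such that the following holds for all $n\geq n(\varepsilon,t)$, all $A$ and all $k$. If $x\in\Delta(A)$ is a convex combination of at most $t$ product distributions, $y\sim_kx$, and $f$ is Lipschitz, then
\[
|f(x)-f(y)|\leq10^6\,\frac{\delta_+^2}{\sigma}+\varepsilon .
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pro:up}]
Fix $i$ and $b_i$. By Proposition \ref{pro:max} there is $y\sim_kx_{-i}$ with $u_i(x)\geq u_i(b_i,y)$. The distributions $(b_i,x_{-i})$ and $(b_i,y)$ on $A$ and the function $f(a)=u_i(b_i,a_{-i})$ satisfy the hypotheses of Proposition \ref{pro:W}. Therefore
\[
u_i(b_i,x_{-i})-u_i(x)\leq u_i(b_i,x_{-i})-u_i(b_i,y)\leq10^6\delta_+^2/\sigma+\varepsilon .\qedhere
\]
\end{proof}

\section{Distributions with Equal Marginals}\label{sec:ind}

We will divide the coordinates into groups with nearly equal marginals, and place a P\'olya urn measure on each group. Lemma \ref{lem:deg} bounds the degree of a function in terms of the Gibbs sampler of the urn. Lemmas \ref{lem:pos} and \ref{lem:ret} use it to show that, after a few steps of a closely related walk, a fixed share of the norm of any nonnegative function lies in $V_k$. The densities of $x$ and $y$ have the same component in $V_k$. So $y$, after these steps, has a density of moderate norm, and concentration of measure applies to it.

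\subsection{A Single Urn}

Consider strings $s\in[q]^N$ with $q\geq2$. Let $N_\alpha(s)$ be the number of occurrences of the symbol $\alpha$ in $s$. The vector of these counts is the \emph{type} of $s$. The urn measure
\[
\pi(s)=\frac{(q-1)!\prod_\alpha N_\alpha(s)!}{(N+q-1)!}
\]
chooses a type uniformly, and then a string of that type uniformly. In $L^2(\pi)$, let $H_d$ be the orthogonal complement of $V_{d-1}$ in $V_d$, where $V_{-1}=\{0\}$. The \emph{degree operator} $\Lambda$ multiplies $H_d$ by $d$.

Write $s^{j\to\alpha}$ for $s$ with its $j$th symbol replaced by $\alpha$, and $(j\,l)$ for the operator that exchanges the coordinates $j$ and $l$. Define
\begin{gather*}
(Bf)(s)=\sum_j\Big(\sum_{l\neq j}f(s^{j\to s_l})+\sum_\alpha f(s^{j\to\alpha})\Big),\\
\Omega=qN+\sum_{j\neq l}(j\,l),\qquad D=N^2-2B+\Omega ,
\end{gather*}
where the sum in $\Omega$ is over ordered pairs. Up to normalization, $B$ is the Gibbs sampler of $\pi$. On functions of the type, chains of this kind are known to have polynomial eigenfunctions \cite{kz}. We need a bound on all functions.

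The rows of $B$ sum to $N(N+q-1)$, and its nonzero entries are
\begin{equation}\label{eq:entries}
B(s,s)=\sum_\alpha N_\alpha(s)^2,\qquad B(s,s^{j\to\beta})=N_\beta(s)+1\quad(\beta\neq s_j).
\end{equation}
Let $(E_{\alpha\beta}\psi)(s)=\sum_{j:s_j=\alpha}\psi(s^{j\to\beta})$. This is the sum, over the $N$ tensor factors, of the $(\alpha,\beta)$ matrix unit. The map $h\mapsto\sqrt\pi\,h$ is an isometry from $L^2(\pi)$ to $\ell^2([q]^N)$. Under it, $B$ and $\Omega$ become
\begin{equation}\label{eq:sym}
\sum_{\alpha,\beta}\sqrt{N_\alpha}\,E_{\alpha\beta}\sqrt{N_\beta}\qquad\text{and}\qquad\sum_{\alpha,\beta}E_{\alpha\beta}E_{\beta\alpha},
\end{equation}
where $N_\alpha$ acts by multiplication. The first formula follows from \eqref{eq:entries}, because $\pi(s)/\pi(s')=N_\alpha(s)/N_\beta(s')$ when $s'$ is obtained from $s$ by turning one $\alpha$ into $\beta$. In the second formula, two different factors $j,l$ contribute $(j\,l)$, and each repeated factor contributes $q$. Since $E_{\alpha\beta}^*=E_{\beta\alpha}$ in $\ell^2$, the operators $B$, $\Omega$ and $D$ are self-adjoint on $L^2(\pi)$. By their definitions, they preserve every $V_d$.

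\begin{lemma}\label{lem:deg}
As quadratic forms on $L^2(\pi)$,
\[
\Lambda\preceq\frac N2\Big(1-\frac1q\Big)+\frac{D}{2N}+\frac q2 .
\]
\end{lemma}

\begin{proof}
Being self-adjoint, $D$ preserves $H_d$, and its eigenvalues there are its eigenvalues on $V_d/V_{d-1}$. Let $W$ be the $(q-1)$-dimensional space of functions on $[q]$ with sum $0$. Then $V_d/V_{d-1}\cong\bigoplus_{|T|=d}W^{\otimes T}$. For $f\in W^{\otimes T}$ we have, modulo $V_{d-1}$,
\begin{align*}
Bf&\equiv(N-d)(N+q-1)f+\sum_{j\in T,\,l\notin T}(j\,l)f,\\
\Omega f&=\big(qN+(N-d)(N-d-1)\big)f+2\sum_{j\in T,\,l\notin T}(j\,l)f+\sum_{j,l\in T,\,j\neq l}(j\,l)f .
\end{align*}
In the first line we used that $f(s^{j\to s_l})$ depends on at most $d-1$ coordinates when $j,l\in T$ are distinct. The terms that move $T$ cancel in $D$, and
\[
Df\equiv\big(d^2+qN-(2q-1)(N-d)\big)f+\sum_{j,l\in T,\,j\neq l}(j\,l)f .
\]
Choose an orthonormal basis of $W$, and let $E'_{\alpha\beta}$ be the corresponding sums of matrix units on $W^{\otimes T}$. The $q-1$ operators $E'_{\alpha\alpha}$ are diagonal and sum to $d$. As in \eqref{eq:sym},
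\[
(q-1)d+\sum_{j,l\in T,\,j\neq l}(j\,l)=\sum_{\alpha,\beta}E'_{\alpha\beta}E'_{\beta\alpha}\succeq\sum_\alpha(E'_{\alpha\alpha})^2\succeq\frac{d^2}{q-1}.
\]
Put $\theta=1-1/q$. It follows that every eigenvalue of $D$ on $H_d$ is at least $d^2/\theta-(q-1)N+qd\geq d^2/\theta-qN$. The lemma now follows from $d\leq\theta N/2+d^2/(2\theta N)$.
\end{proof}

\subsection{Several Urns}

In this subsection, $n$ coordinates are divided into at most $G$ groups. Group $g$ has $n_g$ coordinates and alphabet $[q_g]$, where $2\leq q_g\leq M$. Let $\pi$ be the product of the urn measures of the groups. Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and let $\Pi_k$ be the orthogonal projection onto $V_k$. The operators $B_g,D_g,\Lambda_g$ act on group $g$. Put
\begin{gather*}
w_g=\frac{n_g}n,\qquad v=\sum_g\frac{w_g}{q_g}=1-\frac\kappa n,\qquad P=\sum_gw_g\frac{B_g}{n_g^2},\\
Q_g=\frac{B_g}{n_g^2}-\frac1{q_g},\qquad Q=\sum_gw_gQ_g=P-v .
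\end{gather*}
By \eqref{eq:entries} and the Cauchy--Schwarz inequality, all entries of $Q_g$ are nonnegative. Thus $Q$ is a positive multiple of a Markov matrix $K$ that is reversible with respect to $\pi$ and changes at most one coordinate in each step. The operators $P$, $Q$ and $K$ are self-adjoint and preserve $V_k$, so they commute with $\Pi_k$.

\begin{lemma}\label{lem:pos}
For all $G$, $M$ and $\gamma>0$ there are $c>0$ and $n_0$ with the following property. If all $n_g\geq n_0$, $0\leq k\leq n$, and $h\geq0$ satisfies
\[
\|Qh\|\geq\Big(\frac{2(\kappa-k)}n+\gamma\Big)\|h\|,
\]
then $\|\Pi_kh\|\geq c\|h\|$.
\end{lemma}

The proof passes to the commutative limit of averaged operators, a device from mean field theory (see \cite{rw}).

\begin{proof}
Suppose not. Then there is a sequence of instances that satisfy the hypothesis on $h$, with $\min_gn_g\to\infty$, $\|h\|=1$ and $\|\Pi_kh\|\to0$. Passing to a subsequence, we assume that the number of groups and the $q_g$ are constant, and that $w_g$, $v$ and $\delta=(\kappa-k)/n$ converge. We denote the limits by the same letters. We work in $\ell^2$, with the nonnegative unit vectors $\psi=\sqrt\pi\,h$.

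\emph{The limit.} For each group, consider the operators
\[
X^g_{\alpha\beta}=E^g_{\alpha\beta}/n_g,\qquad Y^g_\alpha=\sqrt{N^g_\alpha/n_g}.
\]
They have nonnegative entries and norm at most $1$, and the family is closed under adjoints. Operators of different groups commute. Within a group the $Y$'s commute, and the commutator of two $X$'s has norm at most $2/n_g$. The commutator of $Y^g_{\alpha'}$ and $X^g_{\alpha\beta}$ is dominated entrywise by $n_g^{-1/2}X^g_{\alpha\beta}$. So all commutators tend to $0$ in norm. Also, the Cauchy--Schwarz inequality gives, for every vector $\phi$,
\begin{equation}\label{eq:cs}
\sum_s|(E^g_{\alpha\beta}\phi)(s)|^2\leq\sum_s(N^g_\alpha(s)+1)N^g_\beta(s)|\phi(s)|^2 .
\end{equation}

Consider the $C^*$-algebra of bounded sequences of operators, modulo the sequences that tend to $0$ in norm. The $X$'s and $Y$'s generate a commutative, separable, unital subalgebra. By Gelfand's theorem, it is the algebra of continuous functions on a compact set. Let $\xi^g_{\alpha\beta}=\overline{\xi^g_{\beta\alpha}}$ and $\zeta^g_\alpha\geq0$ be the functions that correspond to $X^g_{\alpha\beta}$ and $Y^g_\alpha$. Then $\sum_\alpha(\zeta^g_\alpha)^2=1$, and by \eqref{eq:cs},
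\begin{equation}\label{eq:xi}
|\xi^g_{\alpha\beta}|\leq\zeta^g_\alpha\zeta^g_\beta .
\end{equation}
Along a further subsequence, $\langle\psi,Z\psi\rangle$ converges for every $Z$ in the subalgebra. The limit is integration against a probability measure $\mu$. Since the matrices and the vectors are nonnegative, \emph{every monomial in the $\xi$'s and $\zeta$'s has a nonnegative integral}.

By \eqref{eq:sym}, the operators $P$ and $\sum_gw_gD_g/n_g^2$ correspond to the real functions $p$ and $1-2p+\omega$, where
\[
p=\sum_{g,\alpha,\beta}w_g\,\zeta^g_\alpha\zeta^g_\beta\,\xi^g_{\alpha\beta},\qquad \omega=\sum_{g,\alpha,\beta}w_g|\xi^g_{\alpha\beta}|^2 .
\]
By \eqref{eq:xi}, $|p|\leq1$. Let $p^*$ be the maximum of $p$ on the support of $\mu$.

\emph{Step 1: $p^*\geq v+2\delta+\gamma$.} The entries of $Q$ are nonnegative, so $\int(p-v)^\ell d\mu\geq0$ for all $\ell$. Taking $\ell$ large and odd shows that $p^*-v$ equals the maximum of $|p-v|$ on the support. That maximum is at least $(\int(p-v)^2d\mu)^{1/2}=\lim\|Qh\|\geq2\delta+\gamma$.

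\emph{Step 2: $\omega\leq p^*$ on the support of $\mu$.} Fix a point $z$ of the support. Multiply each term of $p$ by a constant of modulus $1$ that makes it nonnegative at $z$, choosing conjugate constants for $(\alpha,\beta)$ and $(\beta,\alpha)$. The resulting function $p'$ is real and $|p'|\leq1$. Expanding into monomials gives
\[
\int(1+p')^\ell d\mu\leq\int(1+p)^\ell d\mu .
\]
Taking $\ell$th roots and letting $\ell\to\infty$, we get $p'(z)\leq p^*$. By \eqref{eq:xi}, $\omega(z)\leq p'(z)$.

\emph{Step 3: $p^*\leq v+2\delta$.} The space $V_k$ is the sum of the tensor products $\bigotimes_gH_{d_g}$ with $\sum_gd_g\leq k$. So Lemma \ref{lem:deg} gives
\[
\frac{2k}n(1-\Pi_k)\preceq\frac2n\sum_g\Lambda_g\preceq\frac\kappa n+\sum_gw_g\frac{D_g}{n_g^2}+\frac{GM}n .
\]
Evaluate these forms at $(1+P)^\ell\psi$, for a fixed $\ell$. Since $\Pi_k$ commutes with $P$, the term with $\Pi_k$ tends to $0$. Moreover, $(2k-\kappa)/n\to1-v-2\delta$. In the limit, using Step 2, we obtain
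\[
\int(1+p)^{2\ell}\,(p^*-2p+v+2\delta)\,d\mu\geq0 .
\]
Divide by $\int(1+p)^{2\ell}d\mu$, which is positive because $p^*\geq v$, and let $\ell\to\infty$. The weighted average of $p$ tends to $p^*$, so $p^*\leq v+2\delta$. This contradicts Step 1.
\end{proof}

The next lemma shows that a short walk produces the hypothesis of Lemma \ref{lem:pos}. The gain is linear in a parameter $\tau$, while the number of steps is quadratic in it. This is the source of the square in our bound.

\begin{lemma}\label{lem:ret}
For all $G$, $M$ and $\varepsilon>0$ there is $n_0$ with the following property. If all $n_g\geq n_0$ and $\varepsilon\leq\tau\leq1/4$, then there is a positive integer $r\leq\tau^2vn$ such that every $h\geq0$ satisfies
\[
\|QK^rh\|\geq\frac{\tau v}{60}\,\|K^rh\| .
\]
\end{lemma}

\begin{proof}
Let $r_g=\lfloor\tau^2n_g/q_g\rfloor$ and $r=\sum_gr_g$. For large $n_0$ we have $r_g\geq\tau^2n_g/(2q_g)$. We first show that for every string $s$ of group $g$,
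\begin{equation}\label{eq:return}
Q_g^{2r_g}(s,s)\geq\Big(\frac{\tau}{27q_g}\Big)^{2r_g}.
\end{equation}
Write $N,q,\rho$ for $n_g,q_g,r_g$, and note that $\rho\leq N/(16q)$. If some symbol occurs at least $3N/4$ times, then $Q_g(s,s)\geq\frac9{16}-\frac12=\frac1{16}$, and \eqref{eq:return} follows.

Suppose that no symbol does. At least $N/2$ coordinates carry a symbol that occurs at least $N/(2q)$ times. Consider the closed paths that change $\rho$ distinct such coordinates one after another, and then restore them in any order. There are at least $(N/4)^\rho$ ordered choices of coordinates, and $\rho!$ orders of restoration. By \eqref{eq:entries}, the possible new symbols in a forward step have total weight at least $(N/4-\rho)/N^2\geq1/(8N)$. A restoring step has weight at least $(N/(2q)-\rho)/N^2\geq1/(4qN)$. Hence
\[
Q_g^{2\rho}(s,s)\geq\Big(\frac N4\Big)^\rho\frac{\rho!}{(32qN^2)^\rho}\geq\Big(\frac\rho{128eqN}\Big)^\rho\geq\Big(\frac{\tau^2}{256eq^2}\Big)^\rho ,
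\]
which proves \eqref{eq:return}.

The $Q_g$ are nonnegative and act on different groups. We expand $Q^{2r}$, keep one term, and use \eqref{eq:return}, \eqref{eq:types} and $r/r_g\geq vq_g/(2w_g)$. For every $s$ and for large $n_0$,
\begin{align*}
Q^{2r}(s,s)&\geq\frac{(2r)!}{\prod_g(2r_g)!}\prod_g\Big(\frac{w_g\tau}{27q_g}\Big)^{2r_g}\\
&\geq(2r+1)^{-G}\Big(\frac{\tau v}{54}\Big)^{2r}\geq\Big(\frac{\tau v}{60}\Big)^{2r}.
\end{align*}
Let $h\geq0$ be nonzero. Dropping the off-diagonal terms of $\langle h,Q^{2r}h\rangle$ gives $\|Q^rh\|\geq(\tau v/60)^r\|h\|$. Since $Q$ is self-adjoint, the ratios $\|Q^{\ell+1}h\|/\|Q^\ell h\|$ are nondecreasing in $\ell$, by the Cauchy--Schwarz inequality. So the ratio at $\ell=r$ is at least $\tau v/60$.
\end{proof}

\subsection{Arbitrary Action Sets and Marginals}

\begin{proof}[Proof of Proposition \ref{pro:W}]
It suffices to take $\varepsilon<10^{-3}$ and prove the bound with $8\varepsilon$ in place of $\varepsilon$. Throughout, $n$ is large in terms of $\varepsilon$ and $t$ only. If $k>\kappa$, replace $k$ by $\lfloor\kappa\rfloor$, after which $\delta^2/\sigma\leq1/n$. So it is enough to treat $k\leq\kappa$, with error $7\varepsilon$.

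We can couple $x$ and $y$ so that they agree on $k$ coordinates. Hence $|f(x)-f(y)|\leq\sigma$. This settles the cases $\sigma\leq\varepsilon$ and $\delta\geq\sigma/1000$. We assume from now on that
\[
\sigma>\varepsilon,\qquad0\leq\delta<\sigma/1000 .
\]

\emph{Groups.} Let $M=\lceil\varepsilon^{-3}\rceil$, $\eta=\varepsilon^2/(2M)$ and $\gamma=\varepsilon^2/100$. Identify $A_j$ with $[m_j]$, and write $x$ as a convex combination of product distributions $x^1,\dots,x^t$. Group the coordinates with $m_j\leq M$ according to $m_j$ and the integers $\lceil x^\ell_j(\alpha)/\eta\rceil$, for all $\ell$ and $\alpha$. The number of groups is at most some $G=G(\varepsilon,t)$. Take $c$ and $n_0$ that serve both Lemma \ref{lem:pos} and Lemma \ref{lem:ret}.

Let $J$ consist of the coordinates with $m_j>M$ and of those in groups of size less than $n_0$. Put $n'=n-|J|$, $k'=k-|J|$ and $\kappa'=\sum_{j\notin J}(1-1/m_j)$. We have $n'-k'=\sigma n$ and $\sum_{j\in J}1/m_j\leq n/M+Gn_0\leq2\varepsilon^2\sigma n$. Therefore
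\begin{equation}\label{eq:prime}
\kappa'-k'\leq(\delta+2\varepsilon^2\sigma)n,\qquad0.99\,\sigma n\leq n'-\kappa'\leq\sigma n .
\end{equation}
Since all $m_j\geq2$, we have $n'\geq2(n'-\kappa')$, and so $k'\geq0.98\,\varepsilon n$.

In particular $|J|\leq k$, so $x$ and $y$ have the same marginal on $J$. It suffices to prove the bound conditionally on each value of these coordinates that has positive probability. We keep the names $x,y,f$ for the conditioned objects on the remaining $n'$ coordinates. Now $x\sim_{k'}y$, and $x$ is a convex combination of the restrictions of $x^1,\dots,x^t$. Let $\pi$ and $K$ be the urn measure and the walk of the remaining groups.

\emph{The density of $x$.} Fix $\ell$ and a group. The rounded vector $(\eta\lceil x_j^\ell(\alpha)/\eta\rceil)_\alpha$ is common to the group, dominates each $x^\ell_j$, and has sum at most $1+M\eta$. So $x^\ell$ is at most $(1+M\eta)^n$ times a distribution that is i.i.d.\ within each group. Such a distribution is constant on each type class, meaning a set of strings with prescribed types in all groups. There are at most $(n+1)^{MG}$ type classes, and $\pi$ gives them equal mass. Hence
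\begin{equation}\label{eq:x}
x/\pi\leq(n+1)^{MG}e^{\varepsilon^2n/2}\quad\text{pointwise}.
\end{equation}

\emph{The density of $y$ after a short walk.} Let $\tau=125\,\delta/\sigma+\varepsilon\leq1/4$. Let $r$ be given by Lemma \ref{lem:ret}, applied to the $n'$ remaining coordinates. Then $r\leq\tau^2\sigma n$. By \eqref{eq:prime},
\[
\frac{\tau(n'-\kappa')}{60}\geq\Big(2\delta+\frac{\varepsilon\sigma}{61}\Big)n\geq2(\kappa'-k')+\gamma n' .
\]
Let $y'$ be the distribution obtained from $y$ by $r$ steps of $K$. By reversibility, $y'/\pi=K^r(y/\pi)$. By Lemma \ref{lem:ret} and the last display, Lemma \ref{lem:pos} applies to this function with order $k'$. The relation $x\sim_{k'}y$ says that $\Pi_{k'}(y/\pi)=\Pi_{k'}(x/\pi)$. Since $K$ is a contraction that commutes with $\Pi_{k'}$,
\begin{equation}\label{eq:y}
c\,\|y'/\pi\|\leq\|\Pi_{k'}K^r(y/\pi)\|=\|K^r\Pi_{k'}(x/\pi)\|\leq\|x/\pi\| .
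\end{equation}

\emph{Replacing $f$ by a function of the types.} For distributions $\nu_g$ on $[q_g]$, let $F(\nu)$ be the mean of $f$ when the coordinates are independent and those of group $g$ have law $\nu_g$. By coupling,
\begin{equation}\label{eq:F}
|F(\nu)-F(\nu')|\leq\sum_g\frac{n_g}n\,d_{TV}(\nu_g,\nu'_g).
\end{equation}
Let $\bar f(s)$ be the value of $F$ at the empirical distributions of $s$ in the groups. By \eqref{eq:F}, $\bar f$ is Lipschitz. Also $|f-\bar f|\leq1$.

The product distribution that defines $\bar f(s)$ is constant on the type class of $s$. By \eqref{eq:types}, it gives this class mass at least $(n+1)^{-MG}$. Applying McDiarmid's inequality to each class, we see that the set $U=\{|f-\bar f|>\varepsilon\}$ satisfies
\[
\pi(U)\leq2(n+1)^{MG}e^{-2\varepsilon^2n}.
\]
By the Cauchy--Schwarz inequality, $y'(U)\leq\|y'/\pi\|\,\pi(U)^{1/2}$, and likewise for $x$. By \eqref{eq:x} and \eqref{eq:y}, both $x(U)$ and $y'(U)$ are at most $\varepsilon$ for large $n$. Since the walk changes at most $r$ coordinates,
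\begin{equation}\label{eq:bar}
|f(x)-\bar f(x)|\leq2\varepsilon,\qquad|f(y)-\bar f(y)|\leq2\varepsilon+\frac{2r}n .
\end{equation}

\emph{Comparing the types.} Let $L=\lceil M^2/\varepsilon^2\rceil$. Sample $L$ coordinates from each group, with replacement. Let $\tilde f(s)$ be the expected value of $F$ at the empirical distributions of $s$ on the samples. Then $\tilde f$ is an average of functions of at most $GL\leq k'$ coordinates, so $\tilde f(x)=\tilde f(y)$. Each sampled frequency is unbiased and has variance at most $1/L$. So \eqref{eq:F} gives $|\tilde f-\bar f|\leq M/\sqrt L\leq\varepsilon$ everywhere, and $|\bar f(x)-\bar f(y)|\leq2\varepsilon$. Together with \eqref{eq:bar}, this yields
\[
|f(x)-f(y)|\leq2\tau^2\sigma+6\varepsilon\leq4\cdot125^2\,\frac{\delta^2}\sigma+4\varepsilon^2+6\varepsilon\leq10^6\,\frac{\delta^2}\sigma+7\varepsilon .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

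\bibitem{as} Y. Azrieli and E. Shmaya. Lipschitz games. \emph{Mathematics of Operations Research} 38, 2013.

\bibitem{bab} Y. Babichenko. Axiomatic approach to solutions of games. arXiv:1402.5165, 2014.

\bibitem{baz} L. Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM Journal on Computing} 38, 2009.

\bibitem{bgp} I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

\bibitem{bp} A. Bhangale and A. Potukuchi. A short note on the joint entropy of $n/2$-wise independence. arXiv:1709.00752, 2017.

\bibitem{bie} J. Bierbrauer. Bounds on orthogonal arrays and resilient functions. \emph{Journal of Combinatorial Designs} 3, 1995.

\bibitem{br} F. Brandl. Axioms for correlated equilibrium. arXiv:2607.06282, 2026.

\bibitem{bb} F. Brandl and F. Brandt. An axiomatic characterization of Nash equilibrium. \emph{Theoretical Economics} 19, 2024.

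\bibitem{ct} T. Cover and J. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{cre} M. Crescenzi. A choice-based axiomatization of Nash equilibrium. arXiv:2512.03930, 2025.

\bibitem{fr} J. Friedman. On the bit extraction problem. In \emph{Proceedings of the 33rd Symposium on Foundations of Computer Science}, 1992.

\bibitem{ivx} P. Ivanisvili, R. Vershynin and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949, 2024.

\bibitem{kz} K. Khare and H. Zhou. Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. \emph{Annals of Applied Probability} 19, 2009.

\bibitem{km} D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. \emph{SIAM Journal on Discrete Mathematics} 7, 1994.

\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

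\bibitem{ns} M. Navon and A. Samorodnitsky. Linear programming bounds for codes via a covering argument. \emph{Discrete and Computational Geometry} 41, 2009.

\bibitem{nprv} H. Norde, J. Potters, H. Reijnierse and D. Vermeulen. Equilibrium selection and consistency. \emph{Games and Economic Behavior} 12, 1996.

\bibitem{rw} G. Raggio and R. Werner. Quantum statistical mechanics of general mean field systems. \emph{Helvetica Physica Acta} 62, 1989.

\bibitem{sstw} F. Sandomirskiy, P. H. Sung, O. Tamuz and B. Wincelberg. Monotonicity and bracketing in games. arXiv:2502.11243, 2025.

\end{thebibliography}

\end{document}
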